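# CONVEXIFICATION OF A SET SCALARIZATION FUNCTION BY A COMMON SUMMAND WITH APPLICATIONS IN SET OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed, convex and pointed cone with nonempty interior in a normed space, and let $h_K$ be the sup-inf set scalarization function given by the oriented distance. We characterize the cones for which $\inf_D h_K(A+D,B+D)=h_K(\mathrm{co}A,\mathrm{co}B)$ for all $K$-bounded sets $A,B$, where $D$ runs over the $K$-bounded sets. The condition is that the order-unit norms of $K$ be uniformly B-convex along every sequence that is separated, in a sense defined by $h_K$. For a normal cone in a Banach space, the identity forces superreflexivity, although B-convexity suffices for norm-bounded sets. It can also fail for a normal cone in a Hilbert space. In infinite dimensions, we determine the exact exponent of the worst-case convexification rate for Minkowski averages of normalized $K$-bounded sets. An application to Dini directional derivatives is given.

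**Keywords.** B-convexity; Dini directional derivative; Minkowski sum; Set scalarization function; Superreflexivity.

## 1. Introduction

In set optimization, the values of a set-valued objective are compared by means of an ordering cone $K$, and scalarization turns these comparisons into numerical inequalities [1]. Starting from the oriented distance $\Delta_{-K}$ of Hiriart-Urruty [2], Ha [3] introduced the function
$$h_K(A,B)=\sup_{b\in B}\inf_{a\in A}\Delta_{-K}(a-b),$$
which was studied further by Jiménez, Novo, and Vílchez [4]. Han, Huang, and Wen [5] developed a calculus covering its negative values and used it to define Dini directional derivatives. In particular, they proved [5, Theorem 3.3] that
$$h_K(\mathrm{co}A,\mathrm{co}B)\le h_K(A,B),\qquad h_K(A+D,B+D)\le h_K(A,B)\tag{1.1}$$
for $K$-bounded sets $A,B,D$. The first operation allows mixtures of outcomes, while the second attaches the same independent component to both alternatives. Can the second achieve everything that the first does? That is, do we have
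$$\inf_{D\ K\text{-bounded}}h_K(A+D,B+D)=h_K(\mathrm{co}A,\mathrm{co}B)\ ?\tag{1.2}$$

The inequality "$\ge$" is a form of the cancellation law of Rådström [6]; see Durea and Stamate [7] for conic versions. In dimension $d<\infty$, equality holds with $D=d\,\mathrm{co}A$, because $A+d\,\mathrm{co}A$ is convex [8, 9]. In infinite dimensions, the closest results concern Minkowski averages of norm-bounded sets. Maurey's lemma [10] gives their convexification in B-convex spaces, that is, spaces of nontrivial type. Artstein and Kadets [11] showed that this convexification effect characterizes B-convexity; see also Kadets, Kulykov, and Shevchenko [12]. Ivanov and Kadets [13] proved that the supremal type gives the optimal exponent. For finite-dimensional cones, Saunderson [14] used self-concordant barriers to approximate sums, in the order sense, by short reweighted sums. These results do not decide (1.2), since a $K$-bounded set is bounded from one side only.

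Our first aim is to characterize the cones for which (1.2) holds for all $K$-bounded $A$ and $B$. We do this for closed, convex and pointed cones with nonempty interior (Theorem 3.1). The answer involves a whole family of order-unit norms, and it differs from the answer for bounded sets. A normal cone in a Banach space can have this property only if the space is superreflexive (Theorem 3.2). In a Hilbert space, the property can be lost by taking the product with the three-dimensional Lorentz cone (Example 4.2). Our second aim is quantitative. For normalized $K$-bounded sets, the worst-case error of the $n$th Minkowski average either never decreases or is bounded by a negative power of $n$, and we find the exact exponent in infinite dimensions (Theorem 4.1).

Section 2 contains notation and the facts needed from Banach space theory. The characterization is proved in Section 3. Section 4 treats rates, examples and an optimality condition, and Section 5 concludes.

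## 2. Preliminaries

Let $Y\ne\{0\}$ be a real normed space with closed unit ball $B_Y$. Let $K\subseteq Y$ be a closed, convex and pointed cone with nonempty interior and dual cone $K^*$. We write $y\le z$ if $z-y\in K$. All sets are nonempty. The function $\Delta_{-K}(y)=d(y,-K)-d(y,Y\setminus(-K))$ is sublinear, increasing and $1$-Lipschitz, and it is negative exactly on $-\mathrm{int}K$ [5, Lemma 2.1].

For $u\in\mathrm{int}K$, the set $S_u=\{f\in K^*:f(u)=1\}$ is convex and weak\* compact. Put
$$p_u(y)=\min\{t:y\le tu\}=\max_{f\in S_u}f(y),\qquad \|y\|_u=\max_{f\in S_u}|f(y)|,\qquad Y_u=(Y,\|\cdot\|_u).$$
The unit ball of $Y_u$ is $\{y:-u\le y\le u\}$. Any two of these *order-unit norms* are equivalent. They are equivalent to the norm of $Y$ exactly when $K$ is normal.

Fix $e\in\mathrm{int}K$, and write $S=S_e$ and $p=p_e$. A set $A$ is $K$-bounded if $A\subseteq -te+K$ for some $t>0$. We call $A$ *normalized* if $e\in A\subseteq K$. Every $K$-bounded set becomes normalized after a translation and a positive dilation.

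We also use the Gerstewitz-type function $G(A,B)=\sup_{b\in B}\inf_{a\in A}p(a-b)$; compare [15]. If $\kappa>0$ and $e+\kappa B_Y\subseteq K$, then the positive parts satisfy $\kappa p^+\le\Delta_{-K}^+\le\|e\|p^+$. Hence
$$\kappa\,G(A,B)^+\le h_K(A,B)^+\le\|e\|\,G(A,B)^+.\tag{2.1}$$
On $K$-bounded sets, $h_K$ is finite [5, Lemma 3.1]. The sublinearity of $\Delta_{-K}$ gives $h_K(tA,tB)=t\,h_K(A,B)$ for $t>0$, and
$$h_K(A,C)\le h_K(A,B)+h_K(B,C),\qquad h_K(A,A)=0.\tag{2.2}$$

For a normed space $Z$ and $q\in[1,2]$, let $T_q(Z)\in[1,\infty]$ be the least $T$ such that
$$\mathbb E\Big\|\sum\varepsilon_iz_i\Big\|^q\le T^q\sum\|z_i\|^q$$
for all finite families in $Z$, where the $\varepsilon_i$ are independent random signs. For $1\le q\le\infty$, vectors $z_1,\dots,z_m$ form a *$\lambda$-copy of $\ell_q^m$* if $\lambda^{-1}\|c\|_q\le\|\sum c_iz_i\|\le\|c\|_q$ for all $c\in\mathbb R^m$. The following results are classical.

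**Lemma 2.1.**

(i) [16] *For every $m$ and $\lambda>1$, there exist $q>1$ and $T<\infty$ such that $T_q(Z)\le T$ whenever $Z$ contains no $\lambda$-copy of $\ell_1^m$.*

(ii) [17] *For every $m$ and $q\in(1,2)$, there exists $T<\infty$ such that $T_q(Z)\le T$ whenever $Z$ contains no $2$-copy of $\ell_q^m$.*

(iii) [18] *Every infinite-dimensional $Z$ contains a $2$-copy of $\ell_2^m$ for every $m$.*

(iv) (James's J-convexity criterion; see [19, Chapter 11].) *If the completion of $Z$ is not superreflexive, then for every $m$ and $\eta>0$ there exist $x_1,\dots,x_m$ in the unit ball of $Z$ with $\|\sum_{i\le j}x_i-\sum_{i>j}x_i\|>m-\eta$ for $j=1,\dots,m$.*

In [17], (ii) is stated for the stable type constant, which dominates $T_q$ up to a factor depending on $q$.

**Definition 2.1.**

(i) The cone $K$ has *property (C)* if (1.2) holds for all $K$-bounded sets $A$ and $B$.

(ii) A set or a sequence $U$ in $\mathrm{int}K$ is *uniformly B-convex* if $\sup_{u\in U}T_q(Y_u)<\infty$ for some $q\in(1,2]$.

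(iii) A sequence $(u_k)$ is *separated* if it lies in $e+K$ and
$$\inf_{k\ge2}h_K\big(\mathrm{co}\{u_1,\dots,u_{k-1}\},\{u_k\}\big)>0.$$

**Remark 2.1.** If $Y_{u_k}$ contains a $5$-copy of $\ell_1^k$ or of $\ell_\infty^k$ for every $k$, then no subsequence of $(u_k)$ is uniformly B-convex. Indeed, $T_q(\ell_1^m)\ge m^{1-1/q}$, and $\ell_1^m$ embeds isometrically in $\ell_\infty^{2^m}$.

Conversely, suppose that $(u_k)$ is not uniformly B-convex. Then none of its tails is, because the norms are equivalent. Given $m_k$ and $\lambda_k>1$, Lemma 2.1 (i) therefore provides a subsequence whose $k$th space contains a $\lambda_k$-copy of $\ell_1^{m_k}$.

**Lemma 2.2.** *A sequence $(u_k)$ in $e+K$ is separated if and only if there exist $\gamma>0$ and $g_k\in S$ such that*
$$g_k(u_l)\ge g_k(u_k)+\gamma,\qquad l<k.\tag{2.3}$$
*In this case $g_k(u_k)\le p(u_1)$, and every subsequence is separated.*

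*Proof.* By the minimax theorem,
$$G(\mathrm{co}\{u_1,\dots,u_{k-1}\},\{u_k\})=\max_{f\in S}\min_{l<k}f(u_l-u_k).$$
The equivalence now follows from (2.1), and the other assertions from (2.3). □

## 3. Convexification by a Common Summand

In this section, we characterize property (C). Let $A^{[n]}=A+\dots+A$ with $n$ terms, and let $A^{[0]}=\{0\}$. For $K$-bounded $A$, put
$$A(n)=\tfrac1nA^{[n]},\qquad\delta_n(A)=G(A(n),\mathrm{co}A).$$
Each $f\in S$ has the same finite infimum on $A(n)$ and on $\mathrm{co}A$, so $\delta_n(A)\ge0$.

The proof of (i) below is Rådström's iteration [6]. The set in (ii) imitates the construction of a catalyst from a many-copy transformation by Duan, Feng, Li, and Ying [20]; see also Fritz [21].

**Proposition 3.1.** *Let $A$ be $K$-bounded and $C=\mathrm{co}A$.*

(i) *For all $K$-bounded $B$ and $D$, we have $h_K(C,\mathrm{co}B)\le h_K(A+D,B+D)$.*

(ii) *If $\delta_n(A)<\varepsilon$, then the $K$-bounded set*
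$$D=\bigcup_{k=0}^{n-1}\big((A-\varepsilon e)^{[k]}+(n-1-k)C\big)$$
*satisfies $h_K(A+D,B+D)\le h_K(C,\mathrm{co}B)+\varepsilon\|e\|$ for every $K$-bounded $B$.*

(iii) *The following are equivalent: (1.2) holds for every $K$-bounded $B$; (1.2) holds for $B=C$; $\delta_n(A)\to0$; $\inf_n\delta_n(A)=0$.*

*Proof.* (i). Replace the summands $A$ by $B$ one at a time. By (1.1) and (2.2),
$$h_K(A^{[n]}+D,B^{[n]}+D)\le n\,h_K(A+D,B+D).$$
Moreover, $h_K(A^{[n]},A^{[n]}+D)\le h_K(\{0\},D)$ and $h_K(B^{[n]}+D,B^{[n]})\le h_K(D,\{0\})$. Hence
$$h_K(A(n),B(n))\le h_K(A+D,B+D)+\frac{h_K(\{0\},D)+h_K(D,\{0\})}n.\tag{3.1}$$
By (1.1), the left side is at least $h_K(C,\mathrm{co}B)$. Let $n\to\infty$.

(ii). Put $A'=A-\varepsilon e$ and $D_k=A'^{[k]}+(n-1-k)C$. For $k\ge1$, we have $C+D_k=A'+D_{k-1}$. Since $\delta_n(A)<\varepsilon$,
$$C+D_0=nC\subseteq A'^{[n]}+K=A'+D_{n-1}+K.$$
Thus $C+D\subseteq A+D-\varepsilon e+K$, and so $h_K(A+D,C+D)\le\varepsilon\|e\|$. Now use (2.2) together with $h_K(C+D,B+D)\le h_K(C,B)\le h_K(C,\mathrm{co}B)$.

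(iii). If (1.2) holds for $B=C$, then (3.1) gives $\limsup_n h_K(A(n),C)\le0$, and (2.1) gives $\delta_n(A)\to0$. If $\inf_n\delta_n(A)=0$, then (i) and (ii) give (1.2) for every $B$. □

The points of a $K$-bounded set may be arbitrarily large. To control them, we define, for $u\in\mathrm{int}K$,
$$\nu(u)=\sup\Big\{\sum_{i=1}^N\|y_i\|_u:\ N\in\mathbb N,\ y_i\in K,\ \sum_{i=1}^Ny_i\le u\Big\}\in[1,\infty].$$
Both $\nu(u)$ and $T_q(Y_u)$ are unchanged when $u$ is multiplied by a positive number.

**Lemma 3.1.** *Let $g\in S$, $m\ge2$ and $\nu(u)>m^3$. Then there exists $v\ge u$ such that $g(v)\le(1+1/m)g(u)$ and $Y_v$ contains a $5$-copy of $\ell_\infty^m$.*

*Proof.* Choose nonzero $y_i\in K$ with $\sum y_i\le u$ and $M=\sum\|y_i\|_u>m^3$. Choose $\phi_i\in S_u$ with $\phi_i(y_i)=\|y_i\|_u$. Let the random pair $(z,f)$ equal $(y_i/\|y_i\|_u,\phi_i)$ with probability $\|y_i\|_u/M$. Then $f(z)=1$ and $\mathbb Ez\le u/M$. For $m$ independent copies $(z_j,f_j)$,
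$$\mathbb E\Big(\sum_{i\ne j}f_j(z_i)+\sum_i\frac{g(z_i)}{g(u)}\Big)\le\frac{m^2}M<\frac1m.$$
Fix an outcome for which the expression in parentheses is less than $1/m$, and put $v=u+\sum z_i$. Then $g(v)\le(1+1/m)g(u)$, $f_j(v)\le5/2$ and $\|\sum c_iz_i\|_v\le\|c\|_\infty$. If $|c_j|=\|c\|_\infty$, then $|f_j(\sum c_iz_i)|\ge\|c\|_\infty/2$. Hence $\|\sum c_iz_i\|_v\ge\|c\|_\infty/5$. □

The next lemma combines Maurey's sampling argument [10] with a truncation.

**Lemma 3.2.** *Let $T_q(Y_u)\le T<\infty$. Let $a_1,\dots,a_N\in K$ and $x_i\ge0$ satisfy $\sum x_i\le t$ and $\sum x_ia_i\le u$. For $\lambda>0$, put $I=\{i:\|a_i\|_u\le\lambda\}$. Then $\sum_{i\notin I}x_i\le\nu(u)/\lambda$, and there exist integers $k_i\ge0$, $i\in I$, such that*
$$\sum_{i\in I}k_i=\Big\lfloor\sum_{i\in I}x_i\Big\rfloor,\qquad\sum_{i\in I}k_ia_i\le\sum_{i\in I}x_ia_i+2T\lambda t^{1/q}u.$$

*Proof.* The first assertion follows from $\sum x_i\|a_i\|_u\le\nu(u)$. Put $s=\sum_{i\in I}x_i$ and $k=\lfloor s\rfloor$. We may assume that $k\ge1$. Let $Z_1,\dots,Z_k$ be independent, each equal to $a_i$ with probability $x_i/s$ for $i\in I$. By symmetrization,
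$$\mathbb E\Big\|\sum_j(Z_j-\mathbb EZ_j)\Big\|_u\le2T\lambda k^{1/q}.$$
Since $k\,\mathbb EZ_1\le\sum_{i\in I}x_ia_i$, some outcome has the required property. □

**Proposition 3.2.** *If every separated sequence is uniformly B-convex, then $K$ has property (C).*

*Proof.* Suppose that (C) fails. By Proposition 3.1 (iii), there exist a normalized set $A$, a number $\varepsilon>0$ and points $b_n\in\mathrm{co}A$ such that
$$p(a-b_n)>2\varepsilon,\qquad a\in A(n),\ n\in\mathbb N.\tag{3.2}$$
Let $A_0\subseteq A$ be finite. For large $n$, every $c\in\mathrm{co}A_0$ is within $\varepsilon$ of $A_0(n)$ in $Y_e$, and so $p(c-b_n)>\varepsilon$. We can therefore choose $n_1<n_2<\cdots$ inductively so that $u_k=b_{n_k}+e$ is separated. By assumption, $T_q(Y_{u_k})\le T$ for all $k$, for some $q>1$ and $T<\infty$. We distinguish two cases.

Case 1. $\nu(u_k)\to\infty$. Passing to a subsequence, we may assume that $\nu(u_k)>(k+1)^3$. Take $\gamma$ and $g_k$ as in (2.3). Lemma 3.1, applied to $u_k$, $g_k$ and $m=k+1$, gives $v_k\ge u_k$ with
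$$g_k(v_l)-g_k(v_k)\ge\gamma-\frac{p(u_1)}{k+1},\qquad l<k.$$
Thus a tail of $(v_k)$ is separated. By Remark 2.1, it is not uniformly B-convex, which contradicts the assumption.

Case 2. $\nu(u_k)\le\nu<\infty$ for infinitely many $k$. Fix $s\in(1/q,1)$. Take such a $k$, put $n=n_k$, and write $b_n=\sum\alpha_ia_i$ as a convex combination of points of $A$. If $k$ is large, then $\beta=2Tn^{1/q-s}<1$. Apply Lemma 3.2 with
$$u=nu_k,\qquad t=n,\qquad x_i=(1-\beta)n\alpha_i,\qquad\lambda=n^{-s}.$$
We obtain at least $n-\beta n-\nu n^s-1$ and at most $n$ points of $A$, counted with multiplicity, whose sum is at most
$$(1-\beta)nb_n+\beta n(b_n+e)=nb_n+\beta ne.$$
Complete them to $n$ points by copies of $e\in A$. The resulting average $a\in A(n)$ satisfies $p(a-b_n)\le2\beta+\nu n^{s-1}+1/n$. For large $k$, this contradicts (3.2). □

We now turn to the converse.

**Lemma 3.3.** *Let $N\in\mathbb N$, $\eta\in(0,1)$ and $\lambda=2N/(2N-\eta)$. Suppose that $Y_u$ contains a $\lambda$-copy of $\ell_1^{6N}$, and let $g,g'\in Y^*$. Then there exist $z_1,\dots,z_N\in\ker g\cap\ker g'$ with $\|z_i\|_u\le1$ such that, for every $\sigma\in\{-1,1\}^N$, some $f\in S_u$ satisfies $|f(z_i)-\sigma_i|\le\eta$ for all $i$.*

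*Proof.* Split the given vectors into triples. In the span of each triple, choose a vector in $\ker g\cap\ker g'$ whose coefficients have $\ell_1$-norm one. This gives a $\lambda$-copy $z_1,\dots,z_{2N}$ of $\ell_1^{2N}$.

Call $\sigma\in\{-1,1\}^{2N}$ *realized* if some $f\in S_u$ satisfies $|f(z_i)-\sigma_i|\le\eta$ for all $i$. Since $\|\sum\sigma_iz_i\|_u\ge2N-\eta$, either $\sigma$ or $-\sigma$ is realized. If every pattern of length $N$ is the first half of a realized pattern, keep the first $N$ vectors. Otherwise, there is a $\sigma'$ such that $(\sigma',-\tau)$ is realized for no $\tau$. Then $(-\sigma',\tau)$ is realized for every $\tau$, and we keep the last $N$ vectors. □

**Proposition 3.3.** *Suppose that $(u_k)$ is separated, is not uniformly B-convex, and satisfies $p(u_k)\to\infty$. Then $K$ does not have property (C).*

*Proof.* By Remark 2.1, we may assume that Lemma 3.3 applies to $Y_{u_k}$ with $\eta=1/2$ and some $N=N_k\ge8k$. Take $\gamma$ and $g_k$ as in (2.3), and let $g$ be a weak\* cluster point of $(g_k)$. Let $z_{k,i}\in\ker g\cap\ker g_k$, $i\le N_k$, be given by Lemma 3.3. Put
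$$A_k=\{u_k+\tfrac12z_{k,i}:i\le N_k\}\subseteq\tfrac12u_k+K,$$
and let $b_k$ be the average of these $N_k$ points.

We have $g(z_{l,i})=0$ and $p(u_k)\to\infty$. After passing to a subsequence and renumbering, which preserves $N_k\ge8k$, we may therefore assume that
$$|g_k(z_{l,i})|\le\gamma,\qquad p(u_k)>2l\,(p(b_l)+1)\qquad(l<k,\ i\le N_l).\tag{3.3}$$
The set $A=\bigcup_kA_k\subseteq K$ is $K$-bounded. Let $a\in A(k)$ satisfy
$$a\le b_k+\varepsilon e,\qquad0<\varepsilon<1,\tag{3.4}$$
and write $a$ as an average of $k$ points of $A$.

None of these points belongs to a block $A_j$ with $j>k$. Otherwise $a\ge u_j/(2k)$, and (3.3) gives $p(a)>p(b_k)+1$, contrary to (3.4).

Let $\theta$ be the proportion of points taken from blocks $A_l$ with $l<k$. By (2.3) and (3.3), $g_k\ge g_k(u_k)+\gamma/2$ on these blocks, whereas $g_k=g_k(u_k)$ on $A_k$. Applying $g_k$ to (3.4), we get $\theta\le2\varepsilon/\gamma$.

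At most $k$ points of $A_k$ are used. Choose $f\in S_{u_k}$ with $f(z_{k,i})\ge1/2$ for the indices used and $f(z_{k,i})\le-1/2$ for the others. Then
$$f(a)\ge\tfrac54(1-\theta),\qquad f(b_k)\le\tfrac34+\tfrac{3k}{4N_k}\le\tfrac78,\qquad f(e)\le f(u_k)=1.$$
Applying $f$ to (3.4), we get $\frac38\le\varepsilon+\frac54\theta\le\varepsilon\big(1+\frac5{2\gamma}\big)$. Hence $\delta_k(A)\ge3\gamma/(8\gamma+20)$ for every $k$. By Proposition 3.1 (iii), property (C) fails. □

**Proposition 3.4.** *If the completion of $Y_e$ is not superreflexive, then there exists a sequence satisfying the assumptions of Proposition 3.3.*

*Proof.* An *$\eta$-ladder* is a finite list of pairs $(f_j,y_j)$ with $f_j\in S$, $0\le y_j\le e$ and
$$f_j(y_i)\ge1-\eta\quad(i\le j),\qquad f_j(y_i)\le\eta\quad(i>j).$$
Every sublist of an $\eta$-ladder is an $\eta$-ladder.

There are $\eta$-ladders of every length $m$. Indeed, take $x_1,\dots,x_{2m}$ from Lemma 2.1 (iv). For each $j$, there exist $f_j\in S$ and a sign $s_j$ such that $s_jf_j(x_i)>1-\eta$ for $i\le j$ and $s_jf_j(x_i)<-1+\eta$ for $i>j$. Keep $m$ indices with the same sign $s$, and put $y_i=(e+sx_i)/2$.

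Say that a ladder lies in $V\subseteq S$ if all its functionals belong to $V$. We claim that there is a $g\in S$ such that every weak\* neighborhood of $g$ in $S$ contains arbitrarily long $\eta$-ladders, for every $\eta>0$. Otherwise, by compactness, there are $m$, $\eta$ and a cover $V_1,\dots,V_r$ of $S$ such that no $V_i$ contains an $\eta$-ladder of length $m$. An $\eta$-ladder of length $rm$ then contradicts the pigeonhole principle.

These ladders can be chosen with $g(y_i)\ge1/2$ for all $i$. To obtain length $m$, start with length $2m+2$ and keep $m+1$ pairs for which the numbers $g(y_i)$ are all at least $1/2$ or all at most $1/2$. In the second case, use the pairs $(f_{m+1-j},\,e-y_{m+2-j})$, $j=1,\dots,m$.

We now construct points $u_k$ with $g(u_k)\ge3$ by induction. The set $V=\{f\in S:f(u_l)>2\text{ for }l<k\}$ is a neighborhood of $g$. Choose an $\eta$-ladder $(f_j,y_j)_{j=0}^k$ in $V$ with $g(y_i)\ge1/2$, where $\eta\sum_{i=1}^k4^i\le1/4$. Put
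$$z_i=4^iy_i,\qquad u_k=e+\sum_{i=1}^kz_i,\qquad g_k=f_0.$$
Then $p(u_k)\ge g(u_k)\ge1+4^k/2\ge3$. Also $g_k(u_k)\le5/4$, so (2.3) holds with $\gamma=3/4$.

Finally, $\|\sum_{i=1}^kc_iz_i\|_{u_k}\le\|c\|_\infty$. For $j\ge1$, we have $f_j(u_k)\le4^{j+1}/3$ and $f_j(z_j)\ge4^j-1/4$. If $|c_j|=\|c\|_\infty$, then
$$\Big|f_j\Big(\sum_ic_iz_i\Big)\Big|\ge\big(2f_j(z_j)-f_j(u_k)\big)\|c\|_\infty\ge\frac{4^j}2\|c\|_\infty\ge\frac38f_j(u_k)\|c\|_\infty.$$
Thus $Y_{u_k}$ contains a $3$-copy of $\ell_\infty^k$, and Remark 2.1 applies. □

**Theorem 3.1.** *The cone $K$ has property (C) if and only if every separated sequence is uniformly B-convex.*

*Proof.* Sufficiency is Proposition 3.2. Suppose that a separated sequence $(u_k)$ is not uniformly B-convex. By Remark 2.1, we may assume that $Y_{u_k}$ contains a $2$-copy of $\ell_1^k$.

If $(p(u_k))$ is unbounded, then Proposition 3.3 applies to a subsequence. Otherwise $e\le u_k\le Me$ for some $M$. Then $Y_e$ contains the spaces $\ell_1^k$ uniformly, so its completion is not superreflexive, and Propositions 3.4 and 3.3 apply. In both cases (C) fails. □

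Propositions 3.3 and 3.4 also yield the following theorem.

**Theorem 3.2.** *If $K$ has property (C), then the completion of $Y_e$ is superreflexive. If, in addition, $K$ is normal and $Y$ is a Banach space, then $Y$ is superreflexive.*

**Remark 3.1.** If $Y$ is B-convex and $A$ is norm bounded, then $\delta_n(A)\to0$ by Maurey's lemma, so (1.2) holds. James [22] constructed a nonreflexive Banach space of type $2$. For every normal cone $K$ in that space, (1.2) thus holds for all norm-bounded sets and fails for some $K$-bounded sets. Such cones exist: take the cone generated by a closed ball that does not contain the origin.

## 4. Uniform Rates with Applications in Set Optimization Problems

By Proposition 3.1 (ii), a bound for $\delta_n(A)$ produces an explicit summand $D$. We therefore study
$$\rho_n(K)=\sup\{\delta_n(A):e\in A\subseteq K\}.$$
Since $e\in A(n)$ for normalized $A$, we have $\rho_n(K)\le1$. Put
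$$q(K)=\sup\Big\{q\in[1,2]:\sup_{u\in\mathrm{int}K}T_q(Y_u)<\infty\Big\},\qquad\nu=\sup_{u\in\mathrm{int}K}\nu(u).$$
Thus $q(K)>1$ means that $\mathrm{int}K$ is uniformly B-convex. The number $\nu$ plays a role similar to that of the barrier parameter in [14].

**Lemma 4.1.** *Let $q(K)>1$. Then $\nu<\infty$. Moreover, for every $u\in\mathrm{int}K$, there exists $\phi\in Y^*$ such that $\|x\|_u\le(1+\nu)p_u(x)$ for all $x\in\ker\phi$.*

*Proof.* The finiteness of $\nu$ follows from Lemma 3.1 and Remark 2.1. By the definition of $\nu$, the convex hull of $\{y\in K:\|y\|_u=1\}$ misses the open ball of radius $1/\nu$ about $0$ in $Y_u$. Separation gives $\phi$ with $|\phi|\le\nu\|\cdot\|_u$ on $Y$ and $\phi\ge\|\cdot\|_u$ on $K$. Let $\phi(x)=0$ and $t=p_u(x)$. Since $tu-x\in K$, we have $\|tu-x\|_u\le t\phi(u)$. Hence $t\ge0$ and $\|x\|_u\le(1+\nu)t$. □

A single truncation, as in Proposition 3.2, loses in the exponent. We avoid this by rounding the large points in the order-unit norm of their own sum.

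**Lemma 4.2.** *Let $q\in(1,2]$ and $T=\sup_{u\in\mathrm{int}K}T_q(Y_u)<\infty$. If $a_1,\dots,a_N\in\mathrm{int}K$, $x_i\ge0$ and $\sum x_i\le t$, then there exist integers $k_i\ge0$ such that*
$$\sum k_ia_i\le\sum x_ia_i,\qquad\sum k_i\ge\sum x_i-18T\nu t^{1/q}.$$

*Proof.* For $t\le1$, take $k_i=0$. It therefore suffices to deduce the assertion for $t>1$ from the assertion for $t/2$.

Put $\beta=4T\nu t^{1/q-1}$. If $\beta\ge1$ or all $x_i$ vanish, take $k_i=0$ again. Otherwise $u=\sum x_ia_i\in\mathrm{int}K$. Apply Lemma 3.2 to the weights $(1-\beta)x_i$ with $\lambda=2\nu/t$. This defines $k_i$ for $i\in I$, with error $\beta u$. The weights $(1-\beta)x_i$ with $i\notin I$ have sum at most $t/2$, and the assertion for $t/2$ supplies the remaining $k_i$. Then $\sum k_ia_i\le(1-\beta)u+\beta u=u$, and
$$\sum x_i-\sum k_i\le\beta t+1+18T\nu(t/2)^{1/q}\le\big(5+18/\sqrt2\big)T\nu t^{1/q}\le18T\nu t^{1/q}.\qquad\square$$

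**Theorem 4.1.**

(i) *If $q(K)=1$, then $\rho_n(K)=1$ for every $n$.*

(ii) *If $q\in(1,2]$ and $T=\sup_{u\in\mathrm{int}K}T_q(Y_u)<\infty$, then $\rho_n(K)\le18T\nu\,n^{1/q-1}$.*

(iii) *If $Y$ is infinite dimensional, then*
$$\lim_{n\to\infty}\frac{\log\rho_n(K)}{\log n}=\frac1{q(K)}-1.$$

*Proof.* (i). Fix $N$ and $\eta\in(0,1)$. By Lemma 2.1 (i), Lemma 3.3 applies to some $Y_u$. Put $y_i=(u+z_i)/2\in K$. There exist $f_j\in K^*$ with $1-\eta\le f_j(y_j)\le1$ and $f_j(y_i)\le\eta$ for $i\ne j$. Multiply all $f_j$ by one constant and all $y_i$ by its inverse, so that $\max_jf_j(e)=1$.

Let $A=\{e,ny_1,\dots,ny_N\}$ and $b=\frac nN\sum y_i\in\mathrm{co}A$. Every $a\in A(n)$ either equals $e$ or satisfies $a\ge y_j$ for some $j$. In both cases, some $j$ satisfies
$$f_j(a-b)\ge1-\eta-n/N-n\eta.$$
Since $0<f_j(e)\le1$, the right side, when positive, is a lower bound for $p(a-b)$. Let $N\to\infty$ and $\eta\to0$.

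(ii). Let $A$ be normalized, let $b=\sum\alpha_ia_i$ be a convex combination of its points, and let $\varepsilon>0$. Put $R=18T\nu n^{1/q}$. Lemma 4.2, applied to $a_i+\varepsilon e$ and $x_i=n\alpha_i$, gives at least $n-R$ points of $A$ with sum at most $nb+n\varepsilon e$. Discard points or add copies of $e$ until there are exactly $n$. Their average is at most $b+(\varepsilon+R/n)e$. Let $\varepsilon\to0$.

(iii). By (i) and (ii), only the lower estimate for $q(K)>1$ remains. We adapt the coordinate configuration used for norms in [13]. Take $q\in(q(K),2)$, or $q=2$ if $q(K)=2$. By Lemma 2.1 (ii) and (iii), for every $N$ some $Y_u$ contains a $2$-copy of $\ell_q^{3N}$.

Rescale $u$ so that $\min_{f\in S}f(u)=1/2$, and let $g\in S$ attain this minimum. Then $e\le2u$. Take $\phi$ from Lemma 4.1. Grouping the vectors in triples, we obtain a $2$-copy $z_1,\dots,z_N$ of $\ell_q^N$ in $\ker g\cap\ker\phi$. Put
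$$A=\{e,u+z_1,\dots,u+z_N\},\qquad\bar z=\frac1N\sum z_i.$$
For $\varepsilon>\rho_n(K)$, there exists $a\in A(n)$ with $a\le u+\bar z+\varepsilon e$. Write $a=\theta e+(1-\theta)u+x$, where $x=\sum c_iz_i$, $c_i\ge0$, $\sum c_i=1-\theta$, and at most $n$ of the $c_i$ are nonzero. Applying $g$ gives $\theta\le2\varepsilon$. Consequently,
$$x\le\bar z+\theta u+\varepsilon e\le(N^{1/q-1}+4\varepsilon)u.$$
By Hölder's inequality and Lemma 4.1,
$$\tfrac12(1-2\varepsilon)n^{1/q-1}\le\|x\|_u\le(1+\nu)(N^{1/q-1}+4\varepsilon).$$
Letting $N\to\infty$ and $\varepsilon\downarrow\rho_n(K)$, we obtain
$$\rho_n(K)\ge\frac{n^{1/q-1}}{8\nu+10}.\tag{4.1}$$
Since $q$ can be taken equal or arbitrarily close to $q(K)$, the proof is complete. □

Let $L=\{(t,x)\in\mathbb R\times\mathbb R^2:t\ge\|x\|_2\}$ be the three-dimensional Lorentz cone.

**Corollary 4.1.** *The cone $K\times L$ has property (C) if and only if $q(K)>1$.*

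*Proof.* The order-unit norm of $(u,w)$ is the maximum of those of $u$ and $w$. Hence $q(K)>1$ implies $q(K\times L)>1$, and Theorem 3.1 gives (C).

For the converse, put $\xi_k=(\cos2^{-k},\sin2^{-k})$ and
$$w_k=(1,0)+\frac{(1,\xi_k)}{1-\cos2^{-k-1}},\qquad g_k(t,x)=t-\langle\xi_k,x\rangle.$$
Then $g_k(w_k)=1$ and $g_k(w_l)\ge2$ for $l<k$. Thus $(u_k,w_k)$ is separated, with base point $(e,(1,0))$, for every sequence $(u_k)$ in $e+K$. If $q(K)=1$, then Lemma 2.1 (i) and rescaling give such a sequence that is not uniformly B-convex. By Theorem 3.1, (C) fails. □

In the examples, we use the fact that $T_q(Z)$ is at most an absolute constant times $T_q(Z_0)$ when $Z_0$ is a closed subspace of codimension at most three. The first example shows that every exponent $q(K)\in(1,2]$ occurs.

**Example 4.1.** Let $1<q\le2$ and $K=\{(t,x)\in\mathbb R\times\ell_q:t\ge\|x\|_q\}$. Then $K$ has property (C), and $\rho_n(K)$ has exact order $n^{1/q-1}$.

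Indeed, let $u=(1,x)$ with $d=1-\|x\|_q^q>0$. Consider the vectors $(0,h)$ with $\sum|x_i|^{q-1}\mathrm{sgn}(x_i)h_i=0$. They form a subspace of codimension at most two. On it, up to constants depending only on $q$,
$$\|x\pm h\|_q^q-\|x\|_q^q\asymp\sum_i\min\{|h_i|^q,|x_i|^{q-2}h_i^2\},$$
where the minimum means $|h_i|^q$ if $x_i=0$. Splitting the coordinates according to whether $|h_i|>|x_i|$, we see that $\|(0,h)\|_u$ is uniformly equivalent to
$$\inf_{h=h'+h''}\Big\{d^{-1/q}\|h'\|_q+d^{-1/2}\Big(\sum_{x_i\ne0}|x_i|^{q-2}|h_i''|^2\Big)^{1/2}\Big\},$$
where $h''$ is supported in the support of $x$. This is the norm of a quotient of the direct sum of $\ell_q$ and a Hilbert space. Hence $\sup_uT_q(Y_u)<\infty$, and Theorems 3.1 and 4.1 (ii) apply. Since $Y_{(1,0)}$ contains $\ell_q$, the proof of (4.1) gives the matching lower bound.

The second example shows that separated sequences cannot be replaced by the whole of $\mathrm{int}K$ in Theorem 3.1.

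**Example 4.2.** There is a normal cone $K$ in a Hilbert space that has property (C) although $q(K)=1$. By Corollary 4.1, the normal cone $K\times L$ does not have property (C). Thus (C) is not preserved by products, and superreflexivity does not imply it.

*Construction.* On the ball $\|x\|\le1/2$ of $\ell_2$, put
$$P(x)=\exp(-\|x\|^{-2})+\sum_{i\ge1}x_i^{2i},\qquad P(0)=0.$$
This function is convex and has bounded derivatives up to order three. Its Hessian is uniformly positive definite outside each neighborhood of $0$. For $0<r\le r_0=\exp(-16)$, the set $Q_r=\{P\le r\}$ lies in the ball of radius $1/4$. For $P(x)<r$, put $W(x,r)=\{h:x\pm h\in Q_r\}$ and
$$E(x,r)=\{h\in\ker P'(x):\tfrac12P''(x)[h,h]\le r-P(x)\}.$$
If $r$ stays away from $0$ and $d=r-P(x)$ is small, then the second-order Taylor remainder on $2E(x,r)$ is uniformly $O(d^{3/2})$. Hence there is a nondecreasing function $\eta$ with $0<\eta(r)\le r/2$ such that
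$$0<r-P(x)\le\eta(r)\ \Longrightarrow\ \tfrac12E(x,r)\subseteq W(x,r)\cap\ker P'(x)\subseteq2E(x,r).\tag{4.2}$$

Put $\sigma(r)=\int_0^r\eta(s)\,ds\le r\eta(r)$ and $\psi(r)=\exp\big(-\int_r^{r_0}ds/\sigma(s)\big)$, with $\psi(0)=0$. Then $\psi'=\psi/\sigma$, and $(\log\psi')'=(1-\eta)/\sigma\ge0$ almost everywhere. So $\psi$ is a convex increasing bijection of $[0,r_0]$ onto $[0,1]$, and
$$\psi(r)\le\psi'(r_0)\,r\eta(r),\qquad\psi\big(r-\tfrac12\eta(r)\big)\le\exp\big(-\tfrac1{2r}\big)\psi(r).\tag{4.3}$$
In $\mathbb R\times\ell_2\times\mathbb R$, let
$$K=\{s(1,x,t):s\ge0,\ x\in Q_{r_0},\ \psi(P(x))\le t\le1\},\qquad e=(1,0,\tfrac12).$$
This cone has a closed bounded convex base, so it is closed and normal. Its interior points have the form $u=s(1,x,\psi(r))$ with $s>0$ and $P(x)<r<r_0$. The unit ball of $Y_u$ meets $\{0\}\times\ell_2\times\{0\}$ in $sW(x,r)$.

*Proof that $q(K)=1$.* Fix $m$. For $i\le m$, let $z_i$ be the $i$th unit vector of $\ell_2$ multiplied by $\frac12r^{1/(2i)}$. If $\|c\|_\infty\le1$, then $P(\sum c_iz_i)\le r/3+o(r)$ as $r\to0$. If $\sum c_iz_i\in Q_r$, then $\|c\|_\infty\le2$. For small $r$, we thus have a $2$-copy of $\ell_\infty^m$ in $Y_{(1,0,\psi(r))}$.

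*Proof of property (C).* Suppose that $u_k=s_k(1,x_k,t_k)$, with $t_k=\psi(r_k)$, satisfies (2.3), lies in $e+K$, and is not uniformly B-convex. By Remark 2.1, we may assume that no subsequence is uniformly B-convex. By (4.2), $r_k-P(x_k)>\eta(r_k)$ for large $k$. It follows that $r_k\to0$, since otherwise infinitely many of the sets $W(x_k,r_k)$ would lie between two fixed balls.

As $u_k\ge e$, we have $\tau_k:=s_kt_k\ge1/2$, and so $1/s_k\le2t_k$. We may assume that $\tau_k\to\tau\le\infty$. Fix $l$ with $\tau_l<\tau+\gamma/4$, and write, for large $k$,
$$u_k+\tfrac\gamma2e-u_l=s_k'(1,x_k',t_k').$$
Then $s_k'=s_k+O(1)$, $\|x_k'-x_k\|=O(t_k)$, and $t_k'/t_k$ has a finite positive limit. The first inequality in (4.3) gives $P(x_k')\le r_k-\eta(r_k)/2$ for large $k$. The second then gives $\psi(P(x_k'))\le t_k'\le1$ for large $k$. Thus $u_l\le u_k+\frac\gamma2e$, contrary to (2.3). By Theorem 3.1, $K$ has property (C). □

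Finally, let $X\ne\{0\}$ be a normed space. Let $F:X\rightrightarrows Y$ have $K$-bounded values, and suppose that the mapping $\mathrm{co}F$ is $K$-convex on $X$ in the sense of [5, Definition 2.2]. By [5, Theorem 4.1 (i)], the Dini directional derivative
$$(\mathrm{co}F)'(x_0,v)=\lim_{t\downarrow0}\frac1t\,h_K\big(\mathrm{co}F(x_0+tv),\mathrm{co}F(x_0)\big)$$
exists and equals the infimum of these quotients over $t>0$. For a convex set $M\subseteq X$ and $x_0\in M$, consider the following conditions:

(a) $(\mathrm{co}F)'(x_0,x-x_0)\ge0$ for all $x\in M$;

(b) $h_K(F(x)+D,F(x_0)+D)\ge0$ for all $x\in M$ and all $K$-bounded $D$.

Condition (b) says that no feasible point improves on $x_0$ by a positive margin, whatever common summand is added to the objective.

**Theorem 4.2.** *Condition (a) always implies (b). The converse holds for all $F$, $M$ and $x_0$ as above if and only if every separated sequence is uniformly B-convex.*

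*Proof.* The two expressions for the derivative show that (a) is equivalent to $h_K(\mathrm{co}F(x),\mathrm{co}F(x_0))\ge0$ for all $x\in M$. This implies (b) by Proposition 3.1 (i), and it follows from (b) under property (C). In view of Theorem 3.1, it remains to give a counterexample when (C) fails.

By Proposition 3.1, there is then a $K$-bounded set $A$ with
$$\varepsilon:=\inf_Dh_K(A+D,\mathrm{co}A+D)>0.$$
Choose $\xi\in X^*$ and $v\in X$ with $\xi(v)=1$. Put $M=[0,v]$, $x_0=0$, $F(0)=\mathrm{co}A$ and $F(x)=A-\varepsilon\xi(x)e/\|e\|$ for $x\ne0$. Then $\mathrm{co}F$ is $K$-convex, and (b) holds because $\Delta_{-K}$ is $1$-Lipschitz. However, $(\mathrm{co}F)'(0,v)\le\Delta_{-K}(-\varepsilon e/\|e\|)<0$, so (a) fails. □

## 5. Conclusions

For closed, convex and pointed cones with nonempty interior, we compared the two operations in (1.1) and obtained three results.

(i) Common summands reproduce convexification for all $K$-bounded sets exactly when every separated sequence is uniformly B-convex. The same condition decides whether the Dini condition (a) is necessary for (b).

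(ii) For a normal cone in a Banach space, this property implies superreflexivity, and the converse fails.

(iii) In infinite dimensions, the worst-case error of the $n$th Minkowski average of a normalized set is $n^{1/q(K)-1+o(1)}$.

We do not know whether every superreflexive Banach space contains a normal cone with nonempty interior and property (C). We have also not determined how small the summand $D$ can be for a given accuracy.
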